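# SpeedBoost Revisited: A Direct Proof of Uniform Near-Optimality

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the theorem of Grubb and Bagnell that SpeedBoost.OMP is near-optimal at every time at which it updates its prediction. The proof moves each weight, one at a time, a fixed fraction of the way toward a competing predictor, and adds up the improvements that smoothness guarantees. This sum bounds the gap to the competitor directly. It requires no submodularity, matrix inversion, optimization of quadratic bounds or first-order optimality condition. It also gives the guarantee without the square in the original exponent, against competitors of any cost.

## 1 Introduction

A predictor that may be interrupted has to spend its computation well without knowing how much it will receive. Grubb and Bagnell [4] build such predictors by boosting, choosing each weak predictor for the loss it removes per unit of time. Their main result, Theorem 5.6 of [4], concerns the variant SpeedBoost.OMP. Whenever a weak predictor finishes, the ensemble has achieved a fraction $1-e^{-\gamma}$ of the best improvement possible in the time used. Here $\gamma=\kappa^2$, where $\kappa\le 1$ measures the conditioning of the loss and of the weak predictors.

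The original proof has three layers. It extends the greedy analysis of Streeter and Golovin [9] to approximately submodular functions, bounds the submodularity ratio of the loss, and then compares gradient projection with exact greedy selection. The last two layers rest on spectral results of Das and Kempe [1]. Grubb's thesis [3] continues this line of work.

More direct analyses exist for closely related algorithms. The closest is that of Hu, Grubb, Bagnell and Hebert [5], who select groups of features by squared gradient per unit cost. They already avoid the submodularity ratio, remove the square from the exponent, and allow any competing budget, so we do not claim these features as new. Their per-stage estimate uses two auxiliary lemmas, a block matrix inverse and two spectral lemmas from [1]. For unit costs, the simplest analysis we know is that of Elenberg, Khanna, Dimakis and Negahban [2]. An earlier one is due to Shalev-Shwartz, Srebro and Zhang [8].

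Both [2] and [5] pass through the squared size of the gradient. They optimize one quadratic model to bound the remaining gap from above, and another to bound the next gain from below. They then use the vanishing of the gradient on the selected predictors to compare the two bounds. Our simplification removes this intermediate quantity, and with it both optimizations and the orthogonality argument. At a step of $\kappa$ times the displacement to the competitor, the two models agree term by term up to the factor $\kappa$, so neither has to be solved.

Evaluating a separable quadratic model partway toward a target is a standard device in coordinate descent; see Richtárik and Takáč [7]. Averaging trial steps according to a competitor's weights appears in [8]. Our closing recursion is the usual one for greedy algorithms [6, 9]. Our contribution is to show that the first device reduces everything before that recursion to one chain of inequalities, with costs and the two-level selection rule of SpeedBoost.OMP included.

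Sections 2 and 3 fix the setting and the algorithm. Section 4 explains three conventions that the statement in [4] needs. Section 5 contains the whole proof, which uses no outside results.

## 2 Anytime Prediction Framework

Predictors are functions on $N$ training examples, with inner product $\langle f,f'\rangle=\frac1N\sum_n f(x_n)\cdot f'(x_n)$. The loss $\mathcal R$ is $\lambda$-strongly convex and $\Lambda$-strongly smooth, with $0<\lambda\le\Lambda$. That is, for all $f$ and $v$,

$$\frac\lambda2\|v\|^2\;\le\;\mathcal R[f+v]-\mathcal R[f]-\langle\nabla\mathcal R[f],v\rangle\;\le\;\frac\Lambda2\|v\|^2. \tag{1}$$

The weak predictors form a finite set $\mathcal H$ and have been transformed to zero mean and unit variance. Their covariance matrix $C$ is therefore their Gram matrix. For every $h\in\mathcal H$ and every coefficient vector $d$,

$$\|h\|=1,\qquad \Big\|\sum_h d_hh\Big\|^2=d^{\top}Cd\;\ge\;\lambda_{\min}(C)\sum_h d_h^2. \tag{2}$$

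Define

$$\kappa=\frac{\lambda}{\Lambda}\,\lambda_{\min}(C).$$

Since $C$ is positive semidefinite with unit diagonal, $0\le\kappa\le1$.

Each $h$ has a cost $\tau(h)>0$, and $\tau(S)$ is the total cost of $S$. For a sequence $S$, we write $S_{\langle\mathcal T\rangle}$ for its longest prefix of cost at most $\mathcal T$.

The starting point $f_0$ is kept as a fixed offset; taking $f_0=0$ gives the formulas of [4]. Let $f_S$ minimize $\mathcal R$ over $f_0+\operatorname{span}S$, and put

$$z_{\mathcal R}(S)=R_0-\mathcal R[f_S].$$

The baseline is written $\max_f\mathcal R[f]$ in [4], which is infinite on the whole space. We allow any finite $R_0\ge\mathcal R[f_0]$. The choice $R_0=\mathcal R[f_0]$ gives the strongest statement. In all cases $z_{\mathcal R}$ is nonnegative and nondecreasing under inclusion.

## 3 SpeedBoost.OMP

The set $\mathcal H$ is a union of complexity classes $\mathcal H_1,\mathcal H_2,\dots$, each consisting of predictors of equal cost. Unequal costs within a class are treated at the end of Section 5. In our notation, Algorithm 3 of [4] reads as follows.

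> **Algorithm 1** SpeedBoost.OMP
>
> Start from $f_0$ and the empty sequence $G_0$. For $i=1,\dots,I$:
>
> 1. From each class $\mathcal H_j$, take a *candidate* $h$ maximizing $|\langle\nabla\mathcal R[f_{i-1}],h\rangle|$.
> 2. Let $h_i$ be a candidate maximizing $\big(\mathcal R[f_{i-1}]-\mathcal R[f_{G_{i-1}\cup\{h\}}]\big)/\tau(h)$.
> 3. Set $G_i=(h_1,\dots,h_i)$ and $f_i=f_{G_i}$.
>
> Return $G=G_I$ and the predictors $f_1,\dots,f_I$.

Step 1 is the least squares projection of the gradient onto scalar multiples of the members of a class. Ties may be broken arbitrarily. We denote the rate achieved in step 2 by

$$\rho_i=\frac{\mathcal R[f_{i-1}]-\mathcal R[f_i]}{\tau(h_i)}\;\ge\;0.$$

## 4 Case Studies

We have made three conventions explicit, and the theorem of [4] is false if any of them is simply dropped. The following examples show this and are not used in the proof. In each there is one class, $\mathcal R[f]=\frac12\|f-y\|^2$, $f_0=0$ and $R_0=\mathcal R[0]$. The functions $u_j$ are orthonormal with mean zero, and $\kappa=1$.

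**Costs within a class must be comparable.** Let $\mathcal H=\{u_0,\dots,u_n\}$, where $u_0$ costs $n$ and the others cost $1$. Let $y=2u_0+u_1+\dots+u_n$. The algorithm selects $u_0$ and has value $2$ at time $n$, when $n/2$ is attainable.

**The algorithm must use the transformed predictors.** Run it with unit costs on $u_3$, $u_4$ and the uncentered predictors $(1+\varepsilon u_j)/\sqrt{1+\varepsilon^2}$ for $j=1,2$. Standardizing these would give $C=I$. For $y=u_1-u_2+2\varepsilon(u_3+u_4)$, the algorithm first selects $u_3$ and $u_4$, with value $4\varepsilon^2$. The other pair has value $1$.

**Projection must allow both signs.** Let $\mathcal H=\{u_1,u_2\}$ with unit costs, and let $y=u_1$. Without the absolute value, step 1 selects $u_2$, which has value $0$.

## 5 Theoretical Analysis

We first compare one stage of the algorithm with an arbitrary competitor, and then multiply the resulting estimates over the stages.

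### 5.1 Progress per Unit Time

**Lemma 5.1.** *For every stage $i$ and every $S\subseteq\mathcal H$,*

$$\kappa\,\big(\mathcal R[f_{i-1}]-\mathcal R[f_S]\big)\le\rho_i\,\tau(S).$$

*Proof.* Write $f=f_{i-1}$ and $\nabla=\nabla\mathcal R[f]$. By smoothness, adding $ah$ to $f$ lowers the loss by at least

$$q_h(a)=-a\langle\nabla,h\rangle-\frac\Lambda2a^2.$$

For every real $a$,

$$q_h(a)\le0\quad\text{for }h\in G_{i-1},\qquad\quad q_h(a)\le\rho_i\,\tau(h)\quad\text{for }h\in\mathcal H. \tag{3}$$

The first bound holds because the weights on $G_{i-1}$ are already optimal. The second holds for candidates by step 2, since refitting does at least as well as adding $ah$. It extends to every $h$, because the candidate $h^*$ of its class has the same cost, and step 1 gives $q_h(a)\le q_{h^*}(\pm a)$ for one choice of sign.

Now write $f_S-f=\sum_h d_hh$, with $h$ ranging over $S\cup G_{i-1}$. Then

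$$
\begin{aligned}
\kappa\,\big(\mathcal R[f]-\mathcal R[f_S]\big)
&\le-\kappa\langle\nabla,f_S-f\rangle-\frac{\kappa\lambda}{2}\|f_S-f\|^2 &&\text{by (1)}\\
&\le\sum_h q_h(\kappa d_h) &&\text{by (2) and }\lambda\,\lambda_{\min}(C)=\kappa\Lambda\\
&\le\rho_i\,\tau(S) &&\text{by (3).}\qquad\square
\end{aligned}
$$

### 5.2 Uniformly Anytime Near-Optimality

**Theorem 5.2.** *In the setting of Sections 2 and 3, suppose that $z_{\mathcal R}$ is not identically zero. Let $\mathcal T=\sum_{i=1}^k\tau(h_i)$ for some $1\le k\le I$. Then for every sequence $S$ in $\mathcal H$ and every budget $B>0$,*

$$z_{\mathcal R}(G_{\langle\mathcal T\rangle})>\big(1-e^{-\kappa\mathcal T/B}\big)\,z_{\mathcal R}(S_{\langle B\rangle}).$$

*In particular, with $\gamma=\big(\frac\lambda\Lambda\lambda_{\min}(C)\big)^2$,*

$$z_{\mathcal R}(G_{\langle\mathcal T\rangle})>\big(1-e^{-\gamma}\big)\,z_{\mathcal R}(S_{\langle\mathcal T\rangle}).$$

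*Proof.* Put $Z=z_{\mathcal R}(S_{\langle B\rangle})$ and $\Delta_i=Z-z_{\mathcal R}(G_i)$, so that $Z\ge\Delta_0\ge\dots\ge\Delta_k$. The first claim says that $\Delta_k<e^{-\kappa\mathcal T/B}Z$.

Suppose $\kappa>0$ and $Z>0$. We may assume $\Delta_k>0$, since otherwise the claim is immediate. Lemma 5.1 gives $\kappa\Delta_{i-1}\le B(\Delta_{i-1}-\Delta_i)/\tau(h_i)$, so

$$\Delta_i\le\Big(1-\frac{\kappa\,\tau(h_i)}{B}\Big)\Delta_{i-1}<e^{-\kappa\tau(h_i)/B}\,\Delta_{i-1}\qquad(1\le i\le k).$$

Multiplying these inequalities proves the claim.

If $\kappa=0$ or $Z=0$, the claim is only that $z_{\mathcal R}(G_k)>0$. Were this false, we would have $z_{\mathcal R}(\emptyset)=0$ and $\rho_1=0$. Taking $a$ small in (3) would give $\langle\nabla\mathcal R[f_0],h\rangle=0$ for all $h$, and convexity would make $z_{\mathcal R}$ identically zero.

The second claim follows by taking $B=\mathcal T$, since $\gamma=\kappa^2\le\kappa$. $\square$

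The second claim is Theorem 5.6 of [4]. In the excluded case $z_{\mathcal R}\equiv0$, both sides vanish, so the inequality holds only in its non-strict form.

The proof also covers classes whose costs are merely similar. If costs within each class differ by a factor of at most $r$, then $\tau(h^*)\le r\,\tau(h)$. The second bound in (3) becomes $r\rho_i\tau(h)$, and the exponent $\kappa\mathcal T/B$ becomes $\kappa\mathcal T/(rB)$. The original factor $1-e^{-\gamma}$ therefore remains valid whenever $r\kappa\le1$. The first example of Section 4 shows that some dependence on $r$ is unavoidable.
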